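# Guarding a Maneuvering Strongly Convex Target: Three Attached Defenders Can Stop Three Slightly Faster Attackers, but Four Cannot Stop Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Target guarding by Defenders attached to the Target, when the defending team also steers the Target and the Attackers are faster than the Defenders. Interception requires exact coincidence, the Defenders choose their starting points, and every point of the Target is slower than a Defender. Let the Target be a smooth convex body with positive curvature, in any dimension $n\ge2$, that can translate and rotate, however weakly. We prove that $m$ Defenders can stop $m$ Attackers at some speed ratio greater than one if and only if $m\le3$. For $n\ge3$, four faster Attackers defeat any finite number of Defenders, and in the plane six do. For an infinite line that translates in the plane at speed at most $v_T$, we find the exact critical speed ratio for equal teams of every size. It is $1+v_T$, $\sqrt{1+v_T^2}$, $\sqrt{4+v_T^2}-1$ or $1$, depending on how the Attackers are divided between the two sides.

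## I. INTRODUCTION

Target guarding games, which go back to Isaacs [1], ask whether Defenders can keep Attackers from reaching a protected set. When that set is a vehicle, its pilot is on the Defenders' side, and one would like to know how much the pilot can contribute.

In active Target defense games the Target cooperates with a free-flying Defender, but it is a point [2]. In perimeter-defense games the Target is a region and the Defenders stay on its boundary, but it does not move. Convex perimeters and teams have been analyzed for Attackers that are no faster than the Defenders [3], [4]. A faster Attacker is treated in [5], where the Defenders have a positive capture range. Critical speed ratios for escaping from inside a fixed region are studied in [6].

Das and Shishika [7] introduced a Defender that is attached to a translating segment. Their paper and its sequel [8] prescribe the motion of the Target and consider one Attacker. The conclusion of [7] asks about other shapes, other motions, and an active Target facing several Attackers. We take up these questions together, for the Game of Kind.

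A stationary smooth, strongly convex Target cannot be guarded against even one faster Attacker by finitely many point Defenders (Proposition 1). An active Target can carry a slow Defender along. However, a single rigid motion must then serve all the Defenders at once.

This paper contributes: (i) the exact critical speeds for an actively translating infinite line and equal teams; (ii) a strategy with which three Defenders stop three slightly faster Attackers on any smooth, positively curved convex Target that can translate and rotate; and (iii) an attack showing that four cannot stop four, provided that the Target is slower than the Defenders. The attack in (iii) uses the classical fact that a faster evader can avoid finitely many pursuers [9], [10], which we apply to the shape of a group of Attackers.

## II. PROBLEM FORMULATION

The Target is a rigid closed convex set $T\subset\mathbb R^n$, $n\ge2$, with boundary $\Sigma$. We work in a body frame whose origin lies in $T$. There are $m$ Attackers $z_i$ and $k$ Defenders $d_j\in\Sigma$, with

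$$\dot z_i=a_i-U(z_i),\qquad |a_i|\le v,\qquad |\dot d_j|\le1. \tag{1}$$

Here $a_i$ is the inertial velocity of Attacker $i$. The *twist* $U(z)=u+\Omega z$ is the velocity field of the Target, where $|u|\le v_T$ and $\Omega$ is skew-symmetric with operator norm $\|\Omega\|\le\omega_T$. We write $|U|=|u|+\|\Omega\|$. The *team* controls $U$ and the Defenders. All controls are measurable, and agents do not obstruct one another. We assume throughout:

- **A1)** The Target is slower than the Defenders: $\bar v:=\sup_{z\in T}(v_T+\omega_T|z|)<1$.

The *foot* $p$ of a point $z\notin T$ is its nearest point in $T$. Its *height* is $y=|z-p|$, and $\nu=(z-p)/y$ is the outward normal at $p$.

An Attacker that touches $T$ at the position of a Defender is intercepted and removed. Any other contact is a *breach*. Our results hold whether or not an interception also removes the Defender.

### A. Game of Kind

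A team strategy is a nonanticipative map from the Attackers' inertial velocities to the team's controls. The team *guards* $T$ if, for all initial positions of the Attackers outside $T$, it has initial Defender positions and a strategy that prevent a breach forever. The Attackers *win* if they can produce a breach from every initial state against every team strategy.

The *critical speed* $v^*$ is the supremum of the speeds $v$ at which the team guards $T$. If $k\ge m$ then $v^*\ge1$, because for $v\le1$ the Target can rest while the Defenders stand on the feet.

### B. Strategies

Our defenses maintain finitely many continuous constraints $f\le0$. A *step* is an open-loop team control that preserves them for a positive time, whatever the Attackers do. Suppose that a step exists at every state that satisfies the constraints and has positive heights. Concatenating steps then gives a strategy that preserves the constraints until a contact occurs. If steps accumulate, the limit state still satisfies the constraints, and we continue by transfinite recursion, as for the locally finite strategies of [11]. Only countably many steps occur, since each has positive length.

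To find a step, it suffices to make $\dot f<0$ at the current state, for all Attacker velocities and every active $C^1$ constraint. For a constraint $r\le\max\{f_1,f_2\}$, it suffices to do so for one branch that attains the maximum.

Our attacks use guides, in the manner of Krasovskii and Subbotin [12]. A *guide* is a fictitious point that starts at an Attacker and has inertial speed at most $v$. It may respond nonanticipatively to the team's controls, including their present values.

Let $v>1$ and $\Lambda=4(v+2)/(v-\bar v)$. A guide at height $y\in(0,y_0]$ is *exposed* if every Defender is at distance at least $\Lambda y$ from it. For the line we take $y_0=\infty$. For a smooth compact Target, $y_0$ is a sufficiently small constant.

**Lemma 1.** *Suppose there are guides and constants $\eta,t_1>0$ such that, against every team motion, some guide is exposed by time $t_1$ and all guides have height at least $\eta$ until then. Then the Attackers win.*

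*Proof.* Each Attacker follows the inertial path of its guide with delay $\eta/(4v)$. The play against any team strategy is then well defined, one delay interval at a time. Each Attacker stays within $\eta/4$ of its guide, so no contact occurs.

When a guide is first exposed, at height $y$, its Attacker has height $y'\le5y/4$. That Attacker now flies at full speed in the fixed inertial direction $-\nu$. For small $y_0$ the normal changes little, so the height decreases at rate at least $(v-\bar v)/2$. Contact occurs within time $2y'/(v-\bar v)$.

A Defender has inertial speed at most $2$, so its distance from this Attacker decreases by at most $\Lambda y'/2\le5\Lambda y/8$. The initial distance was at least $\Lambda y-y/4$, which is larger. ∎

By (A1), a guide can stand still in the body frame, or follow any body-frame path slowly. This holds everywhere when $T$ is a line, and in a ball slightly larger than $T$ when $T$ is compact. A guide can reach that ball because $v>v_T$. We may therefore first bring the guides to prescribed points in this region, each on its own side in the case of the line, and restart the clock. Guides with no assigned role stand still in the body frame.

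## III. INFINITE LENGTH TARGET

We begin with the line, where the answer is explicit. Let $T$ be the $x$-axis of $\mathbb R^2$, with $0<v_T<1$ and $\omega_T=0$. There are $m_+$ Attackers above it and $m_-\le m_+$ below it, and $k=m=m_++m_-$. In this section $z_i=(x_i,y_i)$, so the height is $|y_i|$, and $X_i=x_i-d_i$.

### A. Defender Strategies

Defender $i$ maintains a wedge constraint

$$|X_i-\lambda_iy_i|\le\kappa_i|y_i|,\qquad \kappa_i>0,$$

which forces $X_i=0$ at contact. An active face has the form $\sigma(X-\mu y)=0$, where $\sigma=\pm1$ and $\mu=\lambda+\sigma\kappa\,\mathrm{sign}(y)$. We give an inactive constraint either sign. With $\dot d=\sigma$,

$$\frac{d}{dt}\,\sigma(X-\mu y)\le v\sqrt{1+\mu^2}-1-\sigma(u_x-\mu u_y). \tag{2}$$

In each of the following cases, one $u$ makes (2) negative for all Attackers.

*1) One Attacker, $v<1+v_T$.* Take $\lambda=0$, $\kappa$ small, and $u=(\sigma v_T,0)$.

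*2) $m_-=0$, $v<\sqrt{1+v_T^2}$.* Take $\lambda_i=0$, $\kappa_i=v_T$, and $u=(0,-v_T)$. The right side of (2) is $v\sqrt{1+v_T^2}-1-v_T^2<0$.

*3) $m_+=m_-=1$, $v<\sqrt{1+v_T^2}$.* Tilt the wedges in opposite directions: $\lambda_1=v_T$ and $\lambda_2=-v_T$. Take $u=(\sigma_1v_T,0)$ if $\sigma_1=\sigma_2$, and $u=(0,-\sigma_1v_T)$ otherwise. In both cases $\sigma_i(u_x-\lambda_iu_y)\ge v_T^2$ for $i=1,2$, so small $\kappa_i$ suffice.

*4) $m_-=1$, $v<1+s$, where $s=\sqrt{4+v_T^2}-2$.* Give the lower Attacker $\lambda=0$ and a small $\kappa$, and let $\sigma$ be its sign. Take $u=(\sigma s,-2\sqrt s)$, which has norm $v_T$ and makes (2) negative for that Attacker. Give the upper Attackers $\lambda_i=0$ and $\kappa_i=2\sqrt s/(1-s)$. For them the right side of (2) is at most

$$v\,\frac{1+s}{1-s}-(1-s)-\frac{4s}{1-s}=\frac{1+s}{1-s}\,(v-1-s)<0.$$

### B. Attacker Strategies

In each of the following cases we verify the hypothesis of Lemma 1.

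*1) $v>1+v_T$.* A guide with velocity $u+(v-v_T,0)$ keeps its height and outruns every Defender.

*2) $m\ge2$, $v>\sqrt{1+v_T^2}$.* Two guides with velocities $(\pm\sqrt{v^2-v_T^2},\,u_y)$ keep their heights and separate at a rate greater than $2$. No two Defenders can do so, and one of the guides becomes exposed.

The last two attacks have bounded durations and bounded heights. We first spread the guides so far apart that no Defender can prevent the exposure of two different guides during the attack. Since $k=m$, either a guide is exposed at once or each has exactly one Defender of its own. In the latter case, after relabeling, $|X_i|<\Lambda|y_i|$ until a guide is exposed.

*3) $m_+\ge2$, $m_-\ge1$, $v>\sqrt{4+v_T^2}-1$.* Start guides 1 and 2 at $y=1$ and guide 3 at $y=-H$, with $H>1$ chosen below. By symmetry assume $X_3(0)\ge0$. Put

$$c(t)=\int_0^tu_y,\qquad \ell(t)=\max_{t'\le t}\,(-c(t')).$$

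Guides 1 and 2 have vertical velocity $-\dot\ell$ and horizontal speed $w=\sqrt{v^2-\dot\ell^2}$. Their common height is $y=1-c-\ell\le1$. Moreover $|\dot\ell|\le|u_y|$, $|\dot y|\le1$, and $w=v$ whenever $y<1$. At times $0,\frac14,\frac12,\dots$, the one with the smaller $X_i$ is sent left and the other is sent right. Guide 3 has velocity $(v,0)$.

Suppose that no guide is exposed up to time $t$. If $y(t)<\frac12$, then $w=v$ on $[t-\frac12,t]$. After the first decision time in that interval, $|X_1-X_2|$ grows at rate at least $2(v-1)$, so it is at least $(v-1)/2$ at time $t$. Hence

$$y\ge\min\{1/2,\ (v-1)/(4\Lambda)\}.$$

The value of $X_i$ for the guide going left has derivative at most $1-w-u_x$, and it jumps only downward. Therefore $\int_0^t(w+u_x-1)\le2\Lambda$. The integrand is at least $f(u_x)$, where

$$f(x)=x+\sqrt{v^2-v_T^2+x^2}-1.$$

This function is convex, has positive derivative, and vanishes at $x_0=(1+v_T^2-v^2)/2$. Thus $\int_0^tu_x\le x_0t+C$ with $C=2\Lambda/f'(x_0)$, and

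$$X_3(t)\ge\gamma t-C,\qquad \gamma=v-1-x_0=\tfrac12\big((v+1)^2-4-v_T^2\big)>0.$$

The height of guide 3 is $H+c(t)\in[H-t,H+1]$. Choose $H$ so that $\gamma(H-1)-C\ge\Lambda$. Then some guide is exposed before this height falls below $1$, and no later than time $(\Lambda(H+1)+C)/\gamma$.

*4) $m_-\ge2$, $v>1$.* Fix $w\in(1,v)$ and $\beta=\sqrt{v^2-w^2}$. Start a pair of guides at height $1$ on each side. Both pairs advance on the line with inertial vertical speed $\beta$. In each pair, the guide with the smaller initial $X_i$ goes left at speed $w$, and the other goes right.

Within a pair the difference of the $X_i$ is at least $2(w-1)t$. Until exposure, the height of each pair is therefore at least

$$\max\{1-(1+\beta)t,\ (w-1)t/\Lambda\},$$

which is bounded away from zero. The two heights sum to $2-2\beta t$, so exposure occurs before time $1/\beta$.

**Theorem 1 (Infinite-Length Target).** *For the translating line with $0<v_T<1$ and $k=m_++m_-$,*

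$$v^*=\begin{cases}
1+v_T, & (m_+,m_-)=(1,0),\\
\sqrt{1+v_T^2}, & (m_+,m_-)=(1,1),\ \text{or } m_+\ge2,\ m_-=0,\\
\sqrt{4+v_T^2}-1, & m_+\ge2,\ m_-=1,\\
1, & m_+\ge m_-\ge2.
\end{cases}$$

*The team guards the line if $v<v^*$, and the Attackers win if $v>v^*$.*

*Proof.* Start the Defenders on the feet. Section III-A and the bound $v^*\ge1$ give the defenses. Section III-B and Lemma 1 give the attacks. ∎

## IV. CONVEX TARGET

We now allow rotation and any dimension $n\ge2$. We use two further assumptions:

- **A2)** $T$ is a compact convex body, and $\Sigma$ is smooth with positive principal curvatures.
- **A3)** $v_T>0$ and $\omega_T>0$.

The letters $c$ and $C$ denote positive constants that depend only on $T$. By (A2),

$$c|p-p'|^2\le\nu(p)\cdot(p-p')\le C|p-p'|^2\qquad(p,p'\in\Sigma). \tag{3}$$

### A. Dynamics of the Lag

The *lag* $r$ of a Defender is its geodesic distance from the foot $p$ of its Attacker. We always keep it below the injectivity radius of $\Sigma$. During a step, a Defender with $r>0$ runs at unit speed along the geodesic toward $p$, and a Defender with $r=0$ rests. Let $\xi$ be the unit tangent of that geodesic at $p$. If $r=0$, then $\xi$ is any unit tangent vector at $p$.

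Let $S$ be the shape operator, and let $V^{\rm tan}$ denote the tangential part of a vector $V$. Differentiating $z=p+y\nu(p)$ gives $\dot p=(\mathrm{Id}+yS)^{-1}\dot z^{\rm tan}$. For $r>0$ we obtain

$$\dot r=\zeta\cdot(a-U(z))-1,\qquad \dot y=\nu\cdot(a-U(p)),\qquad \zeta=(\mathrm{Id}+yS)^{-1}\xi. \tag{4}$$

**Proposition 1 (One Attacker).** *Assume (A1) and (A2), and let $R_0$ be the distance from the origin to $\Sigma$. For $m=1$ and every $k\ge1$, $v^*=1+v_T+\omega_TR_0$.*

*Proof.* Suppose $v$ is below this value. With $e=\zeta/|\zeta|$, take $u=v_Te$ and $\Omega=\omega_T(e\nu^{\mathsf T}-\nu e^{\mathsf T})$. Since $\nu\cdot z\ge R_0$ and $|\zeta|\le1$, (4) bounds $\dot r$ by a negative constant. As $|\dot y|\le v+1$, the constraint $r\le\kappa\min\{y,1\}$ can be maintained for small $\kappa$.

Suppose $v$ is above this value. Near the point of $\Sigma$ closest to the origin, a guide can follow any body-frame path at a fixed speed greater than $1$. Let it run at height $\eta$ above a short arc of $\Sigma$, so that $|z(t)-z(t')|\ge w|t-t'|$ with $w>1$. Both $w$ and the duration can be chosen independently of small $\eta$. Each Defender is within $\Lambda\eta$ of the guide for a time at most $2\Lambda\eta/(w-1)$. For small $\eta$ the guide becomes exposed, and Lemma 1 applies. ∎

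From here through Section IV-C we assume (A2) and (A3), and write $v=1+\delta$ with $0<\delta\le1/200$. Put $\bar y=\min\{y,1\}$. By (A2), $1-|\zeta|^2\ge c\bar y$ and $|\zeta-\xi|+y|\zeta|\le C\bar y$. For $\lambda\ge0$ it follows that

$$(\zeta-\lambda\nu)\cdot a\le\tfrac v2(1+|\zeta|^2+\lambda^2)\le1+\delta+\lambda^2-\tfrac c2\bar y,$$

and that $|\zeta\cdot U(z)-\xi\cdot U(p)|\le C|U|\bar y$. Hence there are $c_0>0$ and $0<\varepsilon_0\le\min\{v_T,\omega_T\}$ such that every twist with $|U|\le\varepsilon_0$ gives

$$\dot r-\lambda\dot y\le\delta+\lambda^2-c_0\bar y-\xi\cdot U(p)+\lambda\,\nu\cdot U(p). \tag{5}$$

We use only such twists. By decreasing $\varepsilon_0$ we also ensure that $|\dot p|\le1.01$, and that $|U(z)|\le1$ at height $1$.

Let $G(y)=c_Gy^{3/2}$, where $c_G=\sqrt{c_0}/3$. An Attacker is *settled* if $r\le G(y)$. Since $2G'(y)^2\le c_0y$, taking $\lambda=G'(y)$ in (5) gives, for $y\le1$,

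$$\frac{d}{dt}\big(r-G(y)\big)\le\delta-\xi\cdot U(p)+\big(\nu\cdot U(p)\big)_+^2. \tag{6}$$

Thus a small push in the direction $\xi$ keeps an Attacker settled. When that push is unavailable, we use the weaker constraint

$$r\le\max\{G(y),\ \kappa(y-F)\}, \tag{7}$$

where the *floor* $F\ge0$ is an auxiliary variable. This constraint still forces $r=0$ at contact. Since $\kappa y\le G(y)$ for $y\ge\kappa^2/c_G^2$, it has two consequences:

$$r\le G(y)+\kappa^3/c_G^2,\qquad\text{and}\qquad r\le G(y)\ \text{ if } F\ge\kappa^2/c_G^2. \tag{8}$$

**Lemma 2 (Retreat).** *Let $0<s\le1$, $\kappa\le s/16$, $\delta<\kappa s/16$, and $|U(p)+s\nu|\le\kappa s/8$. Suppose that (7) is active and $y\le1$. Suppose also that either $F\equiv0$, or the Attacker is unsettled and $\dot F\le s/4$. Then (7) persists for a positive time.*

*Proof.* We have $\nu\cdot U(p)\le-s/2$ and $|\xi\cdot U(p)|\le\kappa s/8$. If the second branch attains the maximum, then (5) with $\lambda=\kappa$ gives

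$$\frac{d}{dt}\big(r-\kappa(y-F)\big)\le\delta+\kappa^2+\frac{\kappa s}8-\frac{\kappa s}2+\frac{\kappa s}4<0.$$

Otherwise the Attacker is settled, so $F=0$ and $G(y)>\kappa y$. Then $G'(y)\ge\kappa$, and (5) with $\lambda=G'(y)$ bounds the derivative of $r-G(y)$ by $\delta+\kappa s/8-\kappa s/2<0$. ∎

### B. Motions of the Target

For points $p_i\in\Sigma$ write $\nu_i=\nu(p_i)$, $D_{ij}=|p_i-p_j|$, and $g=(p_2-p_1)/D_{12}$.

**Lemma 3.**

*(a) If $p_1\ne p_2$ and $g\cdot V_1=g\cdot V_2$, there is a twist with $U(p_i)=V_i$ for $i=1,2$ and $\|\Omega\|=|V_2-V_1|/D_{12}$.*

*(b) If $p_1,p_2,p_3$ are pairwise at least $\rho>0$ apart and $t_i$ is tangent at $p_i$, there is a twist with $U(p_i)^{\rm tan}=t_i$ for all $i$ and $|U|\le C_\rho\max|t_i|$.*

*Proof.* For (a), take $\Omega=\big((V_2-V_1)g^{\mathsf T}-g(V_2-V_1)^{\mathsf T}\big)/D_{12}$ and $u=V_1-\Omega p_1$.

For (b), we seek $V_i=t_i+s_i\nu_i$ with $(V_i-V_j)\cdot(p_i-p_j)=0$. With $\alpha_{ij}=\nu_i\cdot(p_i-p_j)>0$, these three equations are

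$$\alpha_{ij}s_i+\alpha_{ji}s_j=-(t_i-t_j)\cdot(p_i-p_j).$$

Their determinant is $\alpha_{12}\alpha_{23}\alpha_{31}+\alpha_{21}\alpha_{32}\alpha_{13}>0$, so they have a solution.

The three points are not collinear, by strict convexity. Define a linear map $L$ on their plane by $L(p_j-p_1)=V_j-V_1$, and let $P$ be the orthogonal projection onto that plane. The equations say that $PLP$ is skew-symmetric. Hence $\Omega=LP-(LP)^{\mathsf T}-PLP$ is a skew-symmetric extension of $L$, and $u=V_1-\Omega p_1$ completes the twist.

The linear map from twists to the three tangential parts is therefore onto. The uniform bound follows by compactness. ∎

The constant in (b) blows up when the feet cluster. The next lemma is what remains available in a cluster.

**Lemma 4.** *There are constants $0<c_1\le1\le C_1$, depending only on $T$, with the following property. Suppose that all $D_{ij}\le2\rho$ and $D_{12}\ge\rho/2$. Let $\xi_1,\xi_2$ be unit tangent vectors at $p_1,p_2$ with*

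$$\max\{|\xi_1-g|,\ |\xi_2+g|\}\ge1/100. \tag{9}$$

*Then there is a twist $W$ with $|W|\le C_1$ and*

$$|W(p_i)+\nu_i|\le C_1\rho\quad(i=1,2,3),\qquad \xi_i\cdot W(p_i)\ge c_1\rho\quad(i=1,2).$$

*Proof.* By (3), $\Gamma=g\cdot(\nu_2-\nu_1)$ lies between $c\rho$ and $C\rho$. By symmetry assume $|\xi_1-g|\ge1/100$, so that $\theta=1-\xi_1\cdot g\ge1/20000$. Put $w_1=\xi_1-g$ and $w_2=\theta\xi_2/2$. Then $\xi_i\cdot w_i\ge\theta/2$ and $g\cdot(w_2-w_1)\in[\theta/2,3\theta/2]$. The vectors

$$V_i=-\nu_i+\frac{\Gamma\,w_i}{g\cdot(w_2-w_1)}$$

satisfy $g\cdot V_1=g\cdot V_2$, $\xi_i\cdot V_i\ge\Gamma/3$, and $|V_i+\nu_i|\le C\rho$. Lemma 3(a) gives a twist $W$ of bounded norm with these values. Finally, $W(p_3)=V_1+O(\rho)=-\nu_3+O(\rho)$. ∎

We enlarge $C_1$ so that $|\nu_i-\nu_1|\le C_1\rho$ whenever all $D_{ij}\le2\rho$.

### C. Guarding Against Three Attackers

**Proposition 2.** *Under (A2) and (A3), there is $\delta>0$ such that $m\le3$ Defenders guard $T$ against $m$ Attackers of speed $1+\delta$.*

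*Proof.* Fix

$$s=\frac{\varepsilon_0}{C_1},\qquad s_0=\frac{c_1s}{400C_1}.$$

We then choose $\rho$, $s'$, $\rho'$ and $\delta$, in this order, each sufficiently small in terms of its predecessors. Put $\kappa=8C_1\rho$. The size of the triangle of feet is measured by

$$I=D_{12}^2+D_{13}^2+D_{23}^2.$$

The Defenders start on the feet. The strategy has three modes. At the start, and whenever a mode ends, the team enters the *triple mode* if $I\le\rho^2/4$. Otherwise it enters the *pair mode* if some $D_{ij}\le\rho'/2$, and the *separated mode* if not. The last two modes will only be entered with all Attackers settled.

In every mode we maintain

$$r_i\le\max\{G(y_i),\kappa y_i\},\qquad r_i\le\rho^{4/3}. \tag{10}$$

The first inequality prevents a breach. The second can be checked once for all modes. If $r_i=\rho^{4/3}$, the first inequality gives $y_i\ge c\rho^{8/9}$. Every twist used below satisfies $|U(p_i)^{\rm tan}|\le C_1\rho$. Thus (5) with $\lambda=0$ gives $\dot r_i<0$ for small $\rho$. The second inequality also ensures that $y_i\le1$ whenever a constraint involving $G$ is active, so (6) and Lemma 2 are available.

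An intercepted Attacker is replaced by a dummy that stands still in the body frame at height $1$ above the same foot, with a dummy Defender on that foot. This changes no foot and preserves all constraints. Dummies also cover the case $m<3$. We may therefore assume three Attackers throughout.

*1) Separated mode.* Use Lemma 3(b) with $t_i=2\delta\xi_i$. The right side of (6) is $-\delta+O(\delta^2)<0$, so all Attackers stay settled. The mode ends when $I\le\rho^2/4$ or some $D_{ij}\le\rho'/2$.

*2) Pair mode.* Label the close pair 2 and 3. Throughout this mode $I\ge\rho^2/4$ and $D_{23}\le2\rho'$, so $D_{12}\ge\rho/4$. By (3), $|g\cdot\nu_1|\ge c\rho$. For a suitable scalar $\alpha$, Lemma 3(a) therefore gives a twist with

$$U(p_1)=s'\xi_1+\alpha\nu_1,\qquad U(p_2)=2\delta\xi_2-s'\nu_2.$$

Its norm is $O(s')$, with a constant that depends on $\rho$. The right side of (6) is $\delta-s'+O(s'^2)$ for Attacker 1 and $-\delta$ for Attacker 2, so both stay settled.

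For Attacker 3 we have $|U(p_3)+s'\nu_3|\le2\delta+C_2\rho's'$, where $C_2$ depends only on $T$ and $\rho$. Put $\kappa'=16C_2\rho'$, and take $\rho'$ so small that $\kappa'\le\min\{\kappa,s'/16\}$. By Lemma 2, Attacker 3 can be kept in (7) with slope $\kappa'$.

Its floor is $0$ until $D_{23}$ first reaches $\rho'$. From then on $\dot F=s'/4$, and the mode ends as soon as Attacker 3 is settled. By (8) this takes time at most $4\kappa'^2/(c_G^2s')=O(\rho'^2)$, so $D_{23}$ stays in $[0.9\rho',1.1\rho']$. The mode also ends if $I$ falls to $\rho^2/4$. The triple mode then begins with (10) in force.

*3) Triple mode.* While $I<\rho^2$, the Target makes the *slow retreat* $U=-s_0\nu_1$. Lemma 2 preserves (10), since $|U(p_i)+s_0\nu_i|\le C_1\rho s_0=\kappa s_0/8$.

When $I$ reaches $\rho^2$, the team begins an *attempt* of duration at most $\tau=\rho/1000$. The attempt succeeds, and the mode ends, as soon as all three Attackers are settled. We show that an attempt can fail only if the triangle shrinks.

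Label the Attackers so that $D_{12}$ is the longest side at the start of the attempt, which we call time $0$. Throughout the attempt all $D_{ij}\le2\rho$, $D_{12}\ge\rho/2$, and $I\ge0.9\rho^2$. Also, $g$ changes by less than $1/100$. Put

$$b=\frac{c_1\rho s}2,\qquad q_0=\max\Big\{\frac{\kappa^3}{c_G^2b},\ \frac{4\kappa^2}{c_G^2s}\Big\}=O(\rho^2).$$

We introduce a variable $q$ with $q(0)=-q_0$, and set $B=b\max\{-q,0\}$ and $F=\frac s4\max\{q,0\}$. In addition to (10), we maintain

$$r_i\le G(y_i)+B\quad(i=1,2),\qquad r_3\le\max\{G(y_3),\kappa(y_3-F)\}. \tag{11}$$

These hold initially by (8). When $q\ge0$, Attackers 1 and 2 are settled, so Attacker 3 is unsettled as long as the attempt continues. By (8), this implies $q<q_0$.

A state is *blocked* if $r_1,r_2>0$ and (9) fails. Defenders 1 and 2 are then running almost straight at each other. If $r_1=0$ or $r_2=0$, we choose the free vector $\xi_i$ so that (9) holds. There are three kinds of step, and a step is cut short if $q$ reaches $0$.

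- *Not blocked.* Take $\dot q=1$ and $U=sW$, with $W$ from Lemma 4. Lemma 2 preserves the constraints of the form (7). For $i=1,2$, (6) gives
$$\frac{d}{dt}\big(r_i-G(y_i)-B\big)\le\delta-c_1\rho s+b<0.$$

- *Blocked, $q\le0$.* Take $\dot q=-1/100$ and make the slow retreat. Lemma 2 applies with $F\equiv0$. For $i=1,2$,
$$\frac{d}{dt}\big(r_i-G(y_i)-B\big)\le\delta+C_1\rho s_0-\frac b{100}=\delta-\frac b{200}<0.$$

- *Blocked, $q>0$.* Take $\dot q=-1/100$. As in the pair mode, Lemma 3(a) gives a twist of norm $O(\delta)$ with $U(p_i)^{\rm tan}=2\delta\xi_i$ for $i=1,2$. These two Attackers stay settled by (6). For Attacker 3, the falling floor takes the place of a retreat. By (5),
$$\frac{d}{dt}\big(r_3-\kappa(y_3-F)\big)\le\kappa^2-\frac{\kappa s}{400}+O(\delta)<0.$$

Thus (10) and (11) hold throughout the attempt.

Suppose that the attempt fails. Since $q(\tau)<q_0$, the unblocked steps have total length at most $2q_0+\tau/100\le\tau/50$. In a blocked step, the velocity of Defender 1 is within $O(\rho)$ of $\xi_1$, and hence within $3/100$ of $g(0)$. Its total displacement is therefore within $0.07\tau$ of $\tau g(0)$. The same holds for Defender 2 with $-g(0)$. Since $r_i\le\rho^{4/3}$, the displacements $\Delta_i$ of the feet satisfy

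$$|\Delta_1-\tau g(0)|\le\frac\tau{10},\qquad|\Delta_2+\tau g(0)|\le\frac\tau{10},\qquad|\Delta_3|\le1.01\tau.$$

Let $\bar p$ be the centroid of the initial feet, and let $D=D_{12}(0)$. Then $|p_i(0)-\bar p|\le2D/3$, and

$$\begin{aligned}
I(\tau)-I(0)&=6\sum_i(p_i(0)-\bar p)\cdot\Delta_i+\sum_{i<j}|\Delta_i-\Delta_j|^2\\
&\le6\tau D\big(-1+\tfrac23\cdot1.21\big)+13\tau^2<0.
\end{aligned}$$

So $I<\rho^2$ again, and the team resumes the slow retreat under (10).

It remains to exclude infinitely many switches in finite time. A failed attempt lasts $\tau$. A completed triple mode takes $I$ from at most $\rho^2/4$ to $\rho^2$. A pair mode either leads to the triple mode or takes $D_{23}$ from at most $\rho'/2$ to $\rho'$. The feet have bounded speed, so only finitely many switches occur in any bounded time. Hence (10) holds forever. ∎

### D. Attack by Two Squads

We adapt the last attack of Section III-B. To handle spare Defenders we need the following evasion lemma. Its Euclidean case is due to Chernous'ko [9]; see also [10], which likewise treats the pursuers one at a time. We include a proof because one of our norms is not Euclidean.

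**Lemma 5.** *Let $E$ be a finite-dimensional normed space with $\dim E\ge2$, and let $w>1$ and $M\ge1$. There is $\gamma>0$ with the following property. For any $t_0>0$ and any initial positions, an evader of speed at most $w$ can nonanticipatively keep distance at least $\gamma t_0$ from $M$ pursuers of speed at most $1$, at all times $t\ge t_0$.*

*Proof.* By scaling, let $t_0=1$. The evader first runs along a straight line at speed $w$. Each pursuer is within $\varepsilon_1=(w-1)/(4M)$ of it for a time at most $1/(2M)$. At some time in $[0,1]$ all distances are therefore at least $\varepsilon_1$. We restart the clock at the first such time.

Fix a Euclidean norm $|\cdot|$ that dominates the norm of $E$, and let $\mu=(w-1)/M$. Suppose that $x$ is a path of speed at most $w'\in[1,w]$, and that $\pi$ is a pursuer with $|x(0)-\pi(0)|\ge\varepsilon$. We construct, nonanticipatively, a path $\tilde x$ from $x(0)$ with speed at most $w'+\mu$ and

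$$|\tilde x-x|\le\varepsilon,\qquad|\tilde x-\pi|\ge\sigma,$$

where $\sigma\in(0,\varepsilon/2]$ does not depend on the paths.

Let $R=x-\pi$, and let $L$ be a constant with $|\dot R|\le L$. Define

$$\chi(t)=\min\Big\{1,\ \frac\mu{2L}\log\frac\varepsilon{2t}\Big\}_+.$$

Then $\chi=1$ on some interval $[0,\varepsilon']$, $\chi=0$ beyond $\varepsilon/2$, and $t|\chi'(t)|\le\mu/(2L)$. Let $\psi$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $[0,\varepsilon/2]$ and to $0$ on $[\varepsilon,\infty)$.

Sample $R$ at intervals of length $\varepsilon'/(4L)$. Let the unit vector $e$ start in the direction of $R(0)$. During each interval it turns at constant speed, along a shortest arc, to the direction of the latest sample, or stays fixed if that sample is zero. This is possible because $\dim E\ge2$. If $|R(t)|\ge\varepsilon'$, the last two samples are within $\varepsilon'/2$ of $R(t)$, and so $e(t)\cdot R(t)>0$. Set

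$$\tilde x=x-\chi(|R|)R+\sigma\psi(|R|)e.$$

The first two terms have velocity $(1-\chi)\dot x+\chi\dot\pi$ plus a vector of norm at most $\mu/2$. The last term has speed at most $\mu/2$ for small $\sigma$. Clearly $\tilde x(0)=x(0)$ and $|\tilde x-x|\le\varepsilon$.

In $\tilde x-\pi=(1-\chi)R+\sigma\psi e$, the two terms have nonnegative inner product. The second has length $\sigma$ if $|R|\le\varepsilon/2$, and otherwise the first has length at least $\varepsilon/2$. Thus $|\tilde x-\pi|\ge\sigma$.

Starting from the constant path, apply this construction to the pursuers in turn, with $\varepsilon_{j+1}=\sigma_j/4$. The corrections after the $j$th total at most $\sigma_j/2$, so the final path stays at least $\sigma_j/2$ from pursuer $j$. Its speed is at most $w$, and the two norms are equivalent. ∎

**Proposition 3.** *Assume (A1) and (A2), and let $v>1$. The Attackers win if (a) $m\ge4$ and $k\le m$, or (b) $m\ge4$ and $n\ge3$, or (c) $m\ge6$.*

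*Proof.* Let $P_\pm$ be the endpoints of a diameter of $T$. Their outward normals are $\pm N$, where $N$ is parallel to $P_+-P_-$. Fix $w\in(1,v)$ and $\beta=\sqrt{v^2-w^2}$, and let $h$ be small. All estimates below are for $t\le h/\beta$, with constants independent of $h$ and of the team's controls.

Form two squads of $l$ guides, with $l=2$ in cases (a) and (b) and $l=3$ in case (c). Use the inertial frame that agrees with the body frame at time $0$. The guides of the two squads are at

$$P_\pm\pm(h-\beta t)N+x_i^\pm(t),\qquad x_i^\pm\perp N,\qquad|\dot x_i^\pm|\le w.$$

Within a squad, the initial offsets $x_i^\pm(0)$ are $O(h)$ and pairwise at least $Kh$ apart, for a large constant $K$. Any other guides stand at height $h$ above other fixed, distinct points of $\Sigma$.

*Lateral motion.* The *shape* of a squad is the tuple $(x_1,\dots,x_l)$ modulo common translations, with the norm $\min_{x_0}\max_i|x_i-x_0|$. Shapes form a normed space $E$ of dimension $(l-1)(n-1)$. A squad can realize any path of speed at most $w$ in $E$, by using the representative of least norm for the velocity. Each $l$-tuple of Defenders, with repetitions allowed, defines a pursuer of speed at most $1$ in $E$, through the projections of their body-frame positions onto $N^\perp$.

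In cases (b) and (c), $\dim E\ge2$. Each squad evades these $k^l$ pursuers by Lemma 5, with $t_0=h/(2+2\beta)$.

In case (a), choose $K$ so large that no Defender can come within $2\Lambda h$ of two different guides during the attack. Unless a guide is exposed at once, $k=m$ and each guide has one Defender of its own. Only one tuple then matters for each squad, and the squad runs straight away from it in $E$.

In all cases there is $\gamma'>0$, independent of $h$, such that for $t\ge t_0$ each squad's shape is at least $\gamma'h$ from every tuple that matters.

*Normal motion.* Let $e_\pm(t)$ be the inertial displacements of the body points $P_\pm$, so that $|e_\pm|\le t$. Let $Q(t)=\mathrm{Id}+O(h)$ be the rotation of the Target. The body-frame position of a guide is

$$z=P_\pm\pm(h-\beta t)N+x_i^\pm-e_\pm+O(h^2). \tag{12}$$

Its signed distance from $\Sigma$ is therefore $Y_\pm+O(h^2)$, where $Y_\pm=h-\beta t\mp N\cdot e_\pm$. Since the Target is rigid,

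$$N\cdot(e_+-e_-)=|P_+-P_-|\,(N\cdot QN-1)=O(h^2).$$

Hence $Y_++Y_-=2(h-\beta t)+O(h^2)$.

Let $\eta=\min\{1/2,\gamma'/(2\Lambda)\}$, and let $t^*$ be the first time at which one of $Y_\pm$ equals $\eta h$. For small $h$ we have $t^*\le h/\beta$. Also $t^*\ge t_0$, because $Y_\pm\ge h-(1+\beta)t$. All heights are at least $\eta h/2$ up to time $t^*$.

Suppose that no guide of that squad is exposed at time $t^*$. Then each has a Defender within $\Lambda\eta h+O(h^2)$. By (12), this tuple of Defenders is within $\Lambda\eta h+O(h^2)<\gamma'h$ of the squad's shape, a contradiction. Lemma 1 completes the proof. ∎

The main result follows.

**Theorem 2 (Convex Target).** *Let $n\ge2$, and assume (A1)–(A3).*

1. *There is $\delta=\delta(T,v_T,\omega_T)>0$ such that the team guards $T$ whenever $m\le3$, $k\ge m$ and $v\le1+\delta$.*
2. *If $m\ge4$ and $k\le m$, the Attackers win for every $v>1$. They also win for every $v>1$ and every finite $k$ if $m\ge4$ and $n\ge3$, or if $m\ge6$.*

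*In particular, for equal teams, $v^*>1$ if and only if $m\le3$.*

*Proof.* Part 1 is Proposition 2, since a strategy against speed $1+\delta$ also works against lower speeds. Part 2 is Proposition 3. ∎

The freedom to place the Defenders is unnecessary in part 1 if the Attackers start sufficiently far away. While the Target rests and the heights are large, the feet move at speed at most $1/2$. Each Defender can then reach its foot within twice the geodesic diameter of $\Sigma$.

## V. EXAMPLES

### A. Translating Line

Take $v_T=0.35$, the value used in the simulations of [7]. With the prescribed motion of that paper, the Defender's ability to stay aligned rests on the condition $v<0.65$. When the team steers the infinite line, Theorem 1 gives the following values.

| Attackers above and below | $v^*$ |
|---|---|
| $(1,0)$ | $1.350$ |
| $(1,1)$, or two or more on one side only | $1.059$ |
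| Two or more above, one below | $1.030$ |
| Two or more on each side | $1$ |

The gain over $1$ is linear in $v_T$ against one Attacker. For small $v_T$ it is about $v_T^2/2$ in the second row and $v_T^2/4$ in the third.

### B. Ball

For the unit ball centered at the origin, with $v_T+\omega_T<1$, Proposition 1 gives $v^*=1+v_T+\omega_T$ against one Attacker. In Lemma 3 we have $\alpha_{ij}=D_{ij}^2/2$, so the determinant is $(D_{12}D_{23}D_{13})^2/4$. It vanishes exactly when two feet coincide. The Attackers can always bring this about, which is why the defense needs the pair and triple modes.

## VI. CONCLUSIONS

We determined how many faster Attackers an equal team of attached Defenders can stop on an active Target. For a smooth, positively curved convex Target that translates and rotates more slowly than the Defenders move, the number is three, regardless of shape, dimension and strength of actuation. For the translating infinite line we found all the critical speeds for equal teams.

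Two questions remain open. The margin $\delta$ produced by our proof is small, and we do not know the exact critical speeds for two or three Attackers on a curved Target. In the plane, we do not know whether spare Defenders can stop four or five faster Attackers.
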